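# Bayesian Combinatorial Diffusion Auction Design: A Tight Logarithmic Welfare Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing deficit-free combinatorial diffusion auctions come with no welfare guarantee relative to the whole network. We determine the best possible guarantee when the types of the $n$ bidders, each a valuation and a neighbor set, are drawn independently from known finite distributions. For arbitrary monotone valuations and arbitrary directed networks, we give a randomized auction that is Bayesian incentive compatible, ex post individually rational and ex post weakly budget balanced. It obtains an $\Omega(1/\log n)$ fraction of the optimal expected welfare. This order is optimal, even for single-minded bidders on trees, whereas a single item admits a constant fraction. We make no claim about running time.

## 1 Introduction

A combinatorial auction sells several items to bidders who value bundles. When all bidders are present from the start, the VCG mechanism obtains the optimal welfare without a deficit, however the items complement one another.

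In a diffusion auction, most bidders arrive only if a competitor invites them. VCG can pay for these invitations, but it may then lose money [2]. Li, Li, Cao and Zhao [1] point out a further difficulty with bundles: a bidder can combine hiding her neighbors with a multi-dimensional misreport. They propose a framework that assembles a combinatorial auction from single-item diffusion auctions and can reward non-winners. It aims at incentive compatibility (IC), individual rationality (IR) and weak budget balance (WBB).

These three properties also hold for an auction that ignores everyone except the seller's neighbors. This leaves open the question that motivates diffusion: *how much of the value in the network can a combinatorial auction obtain without a deficit?*

We answer this question up to a constant factor in the Bayesian model. Types are independent across bidders and have known finite distributions, and IC is relaxed to Bayesian incentive compatibility (BIC). The answer depends on the Strahler number $h$ of the forest of critical nodes, which counts its nested levels of branching. A line of any length has $h=1$, and every network has $h\le 1+\log_2 n$.

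In this model, our contributions are the following.

- For all monotone valuations, we give a BIC, IR and WBB mechanism that obtains a $1/(16h+4)$ fraction of the optimal expected welfare (Theorem 2). For one item, the fraction is $1/4$ on every network.
- If each bidder's valuation is also independent of her neighbor set, any BIC, interim IR auction with non-negative payments for a publicly known network becomes a diffusion auction. Its welfare and revenue shrink by a factor of $O(\log^2 n)$ (Theorem 3).
- Losses of $\Omega(h)$ and $\Omega(\log n)$ are unavoidable in the worst case, for both welfare and revenue, whatever rewards are paid (Theorem 4).

Thus the optimal welfare ratio is $\Theta(\log n)$. In particular, no reduction from combinatorial to single-item diffusion auctions preserves the ratio up to a constant in this model. Rewards to non-winners do not change its order either, since our mechanism pays none.

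## 2 Related Work

### 2.1 Combinatorial Auction

Hartline, Kleinberg and Malekian [10] and Bei and Huang [11] make an allocation rule BIC by matching each type to a surrogate type at market-clearing prices. Section 5.1 uses their idea with a restriction on neighbor sets. Their next step is to run the rule on the surrogates. We cannot do this, because changing a bidder's type changes who is present. Overcoming this obstacle is our main task.

We describe feasible interim allocations by linear inequalities, following Border [12] and Cai, Daskalakis and Weinberg [13]. Charging a fixed share of the realized value is a known way to obtain ex post IR [14].

Our probabilistic estimates are decoupling inequalities in the sense of [15]. Proposition 3, the central one, uses a path decomposition in the spirit of [19]. The auxiliary Proposition 5 is a relative of the $O(\log^2 n)$ adaptivity gap for stochastic probing of Li, Liu and Zhang [16], which Rubinstein and Singla [17] show to be nearly tight. We prove both propositions in full.

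### 2.2 Diffusion Auction

Li et al. [2] introduced diffusion auctions and the single-item mechanism IDM. Efficiency is incompatible with IC, IR and WBB [5], and deterministic prior-free mechanisms cannot guarantee any fraction of it [6]. The randomized mechanism of [7] approximates welfare up to an additive term. Priors on values have been used to study single-item revenue [8, 9].

For heterogeneous items, the closest works are [1], the meta-mechanisms of Fang et al. [3], and the mechanisms for single-minded bidders of Guo et al. [4]. The welfare theorem of [3] compares with the seller's neighbors only. Guo et al. list Bayesian truthfulness among their open directions. All three works seek dominant strategies without priors. We use a weaker incentive notion and more information, and we obtain a guarantee against all reachable bidders.

## 3 The Model

A seller $s$ has a finite set $M$ of items and a fixed neighbor set $r_s\subseteq N=\{1,\dots,n\}$. Bidder $i$ has a type $\theta_i=(v_i,r_i)$. The valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone with $v_i(\emptyset)=0$, and $r_i\subseteq N$ is the set of bidders she can invite. We write $v[t]$ and $r[t]$ for the two parts of a type $t$.

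Types are independent across bidders. Type $\theta_i$ has a known distribution $F_i$ with finite support $\Theta_i$, and $\Theta=\prod_i\Theta_i$. A bidder's valuation may be correlated with her own neighbor set. The support may contain every subset of her neighbors, so hiding need not be detectable.

Bidder $i$ may report any $(v_i',r_i')$ with $r_i'\subseteq r_i$. The set $Q(\theta')$ of *qualified* bidders consists of those reachable from $s$ along reported edges.

**Definition 1 (Diffusion Auction Mechanism).** An *allocation rule* $\pi$ gives disjoint, possibly random, bundles to qualified bidders and depends only on their reports. A *mechanism* adds payments $p_i$, which also depend only on those reports and are zero for unqualified bidders. The utility of $i$ is $v_i(\pi_i)-p_i$.

A bidder knows only her type and that she was invited. Whether she is invited does not depend on her type or report. Conditioning on this event therefore only rescales her expected utilities, and we use unconditional expectations throughout.

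**Definition 2 (Bayesian Incentive Compatibility).** A mechanism is BIC if, for every $i$ and $\theta_i\in\Theta_i$, reporting $\theta_i$ maximizes her expected utility when the other bidders report truthfully.

**Definition 3 (Individual Rationality and Weak Budget Balance).** A mechanism is IR if a bidder who reports her true valuation never has negative utility, whomever she invites and whatever the others report. It is WBB if $\sum_i p_i\ge0$ always holds. It is *interim IR* if every type in the support has non-negative expected utility under truthful reports.

Let $\mathrm{SW}$ and $\mathrm{Rev}$ be the expected welfare and revenue under truthful reports. Let $\mathrm{OPT}$ be the expected maximum welfare of an allocation to $Q(\theta)$.

Bidder $i$ is *critical* for a qualified bidder $j$ if every path from $s$ to $j$ contains $i$. This is the ancestor relation of a forest on $Q(\theta)$, the *critical forest*. We write $D_i$ for the subtree of $i$, including $i$.

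**Definition 4 (Strahler Number [18]).** A *pruning* of a rooted forest deletes every vertex whose current subtree has exactly one leaf. The Strahler number is the number of prunings needed to delete the forest. We let $h\ge1$ bound the Strahler numbers of the critical forests of all $\theta\in\Theta$.

A pruning at least halves the number of leaves, so we can always take $h\le1+\log_2n$. The Strahler number is also at most the number of levels of the forest.

## 4 Proxy Diffusion Auction Framework

The framework starts from an allocation rule $A$ that need not have any incentive property. Its first process decides which lottery to offer to each type. Its second process finds one allocation rule that delivers all these lotteries, scaled by a common factor.

### 4.1 Proxy Assignment Process

For $\sigma\in\Theta_i$ and $S\ne\emptyset$, let
$$x_i(\sigma,S)=\Pr[A_i(\sigma,\theta_{-i})=S].$$
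We call $x$ the *interim form* of $A$. A bidder of type $t$ will be offered the lottery of a random proxy type $\sigma$.

**Definition 5 (Proxy Assignment).** A proxy assignment consists of charges $P_i:\Theta_i\to\mathbb R$ and weights $\gamma_i:\Theta_i^2\to\mathbb R_{\ge0}$ with
$$\sum_\sigma\gamma_i(t,\sigma)\le F_i(t),\qquad \sum_t\gamma_i(t,\sigma)\le F_i(\sigma).$$
Its *offers*, and the value to type $t$ of the offer made to $t'$, are
$$y_i(t,S)=\sum_\sigma\frac{\gamma_i(t,\sigma)}{F_i(t)}\,x_i(\sigma,S),\qquad V_i(t,t')=\sum_S y_i(t',S)\,v[t](S).$$
The assignment is *truthful* if $0\le P_i(t)\le V_i(t,t)$ for all $t$, and
$$V_i(t,t)-P_i(t)\ge V_i(t,t')-P_i(t')\quad\text{whenever } r[t']\subseteq r[t].$$

### 4.2 Realization Process

The offers need not be jointly feasible. For example, a bidder who brings in strong competitors may be promised the lottery of a proxy who brings in nobody. We reduce feasibility to a question about fair coins.

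**Definition 6 (Switching Network).** A switching network gives each bidder two neighbor sets $r_i^0,r_i^1$. In state $b\in\{0,1\}^N$, bidder $i$ uses $r_i^{b_i}$. She is *open* if $b_i=1$ and *closed* otherwise. Let $Q(b)$ be the set of qualified bidders and $Q^1(b)$ the set of open ones among them.

Given *scores* $\ell_i:2^M\to\mathbb R_{\ge0}$ with $\ell_i(\emptyset)=0$, let $f(T)$ be the maximum of $\sum_{i\in T}\ell_i(S_i)$ over disjoint bundles $(S_i)_{i\in T}$. The network has *loss at most $\kappa$* if, for all scores and uniformly random $b$,
$$\mathbb E f(Q(b))\le\kappa\,\mathbb E f(Q^1(b)).\tag{1}$$

A switching network is *generated* by a proxy assignment if each bidder satisfies one of two conditions:

- $(r_i^1,r_i^0)=(r[t],r[\sigma])$ for a pair with $\gamma_i(t,\sigma)>0$; or
- $r_i^1=r_i^0=r[t]$ for some $t\in\Theta_i$.

The assignment has loss at most $\kappa$ if all networks it generates do.

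**Proposition 1.** *If a proxy assignment has loss at most $\kappa$, then $y/(2\kappa)$ is the interim form of an allocation rule.*

*Proof.* The interim forms of allocation rules form a polytope, the convex hull of those of the finitely many deterministic rules on $\Theta$. It is downward closed in the non-negative orthant, since a rule can withhold bundle $S$ from type $t$ of bidder $i$ with any chosen probability.

By separation, it suffices to check linear functionals with non-negative coefficients. Fix $\lambda_i(t,S)\ge0$ with $\lambda_i(t,\emptyset)=0$, and write
$$\langle\lambda,z\rangle=\sum_{i,t,S}F_i(t)\lambda_i(t,S)z_i(t,S).$$
Let $W(\theta)$ be the maximum of $\sum_i\lambda_i(\theta_i,S_i)$ over allocations to $Q(\theta)$. A maximizer can be chosen using only the qualified types. Hence the maximum of $\langle\lambda,\cdot\rangle$ over the polytope is $\mathbb EW(\theta)$, and we must show
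$$\langle\lambda,y\rangle\le2\kappa\,\mathbb EW(\theta).\tag{2}$$

Independently for each $i$, draw a pair $(t_i,\sigma_i)$ as follows. With probability $\gamma_i(t,\sigma)$, take $(t,\sigma)$ and call $i$ *matched*. With the remaining probability, draw the two types from the unused row and column masses. Both $t_i$ and $\sigma_i$ then have law $F_i$. Put $\ell_i=\lambda_i(t_i,\cdot)$ if $i$ is matched, and $\ell_i=0$ otherwise.

Draw independent fair bits $b_i$. Let $\tau_i=t_i$ if $b_i=1$ and $\tau_i=\sigma_i$ if $b_i=0$. The profile $\tau$ has law $\prod_iF_i$. Write $Q=Q(\tau)$ and $Q^1=\{i\in Q:b_i=1\}$.

Since $A(\tau)$ is an allocation to $Q$,
$$\mathbb Ef(Q)\ge\mathbb E\sum_{i:b_i=0}\ell_i(A_i(\tau))=\frac12\sum_{i,t,\sigma,S}\gamma_i(t,\sigma)\lambda_i(t,S)x_i(\sigma,S)=\frac12\langle\lambda,y\rangle.$$
For $i\in Q^1$ we have $\ell_i\le\lambda_i(\tau_i,\cdot)$, so $f(Q^1)\le W(\tau)$.

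Now condition on all pairs, on who is matched, and on the bits of the unmatched bidders. These bidders have fixed neighbor sets and zero scores, so it does not matter whether they count as open. What remains is a generated switching network. Thus (1) gives $\mathbb Ef(Q)\le\kappa\,\mathbb Ef(Q^1)$, and (2) follows. ∎

### 4.3 Proxy Diffusion Auction Framework

> **Proxy Diffusion Auction Framework (PDAF)**
>
> **Input:** reports $\theta'$, a rule $A$, and a truthful proxy assignment with loss at most $\kappa$.
>
> 1. Before reading the reports, fix an allocation rule with interim form $y/(2\kappa)$. It can be found by a finite linear program.
> 2. If a qualified bidder reports a type outside her support, allocate nothing and charge nothing.
> 3. Otherwise, allocate by the rule of step 1.
> 4. A bidder $i$ who reports $t$ and receives $S$ pays $v[t](S)\,P_i(t)/V_i(t,t)$, or zero if $V_i(t,t)=0$.
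>
> **Output:** allocation $\pi$ and payment $p$.

**Theorem 1.** *Every mechanism produced by PDAF is BIC, IR and WBB, and satisfies*
$$\mathrm{SW}=\frac1{2\kappa}\sum_{i,t}F_i(t)V_i(t,t),\qquad \mathrm{Rev}=\frac1{2\kappa}\sum_{i,t}F_i(t)P_i(t).$$

*Proof.* Each payment lies between zero and the reported value of the bundle received. This gives IR and WBB.

Suppose type $t$ reports $t'\in\Theta_i$ with $r[t']\subseteq r[t]$. Her expected value is $V_i(t,t')/(2\kappa)$ and her expected payment is $P_i(t')/(2\kappa)$. The assignment is truthful, so $t'=t$ is a best such report and gives non-negative utility. A report outside $\Theta_i$ gives utility zero. This proves BIC. Taking $t'=t$ gives the two formulas. ∎

## 5 Proxy Market Mechanism

We now give an instance of the framework. We first construct a truthful assignment that preserves welfare, and then bound its loss.

### 5.1 Market Assignment

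Let $w_i(t,\sigma)=\sum_Sx_i(\sigma,S)v[t](S)$. Call $(t,\sigma)$ *admissible* if $r[\sigma]\subseteq r[t]$.

> **Market Assignment** (for each bidder $i$)
>
> 1. Choose $\gamma_i$ to maximize $\sum_{t,\sigma}\gamma_i(t,\sigma)w_i(t,\sigma)$, using only admissible pairs, subject to the row and column bounds of Definition 5.
> 2. Take optimal dual variables $u(t)\ge0$ for the rows and $\psi(\sigma)\ge0$ for the columns.
> 3. Set $P_i(t)=\sum_\sigma\gamma_i(t,\sigma)\psi(\sigma)/F_i(t)$.

**Proposition 2.** *The market assignment is truthful, and $\sum_{i,t}F_i(t)V_i(t,t)$ is at least the expected welfare of $A$.*

*Proof.* Dual feasibility gives $w_i(t,\sigma)-\psi(\sigma)\le u(t)$ on admissible pairs. By complementary slackness, equality holds when $\gamma_i(t,\sigma)>0$, and $u(t)=0$ when row $t$ is slack. Hence $V_i(t,t)-P_i(t)=u(t)\ge0$. Clearly $P_i(t)\ge0$.

If $r[t']\subseteq r[t]$, every proxy admissible for $t'$ is admissible for $t$. Therefore
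$$V_i(t,t')-P_i(t')=\sum_\sigma\frac{\gamma_i(t',\sigma)}{F_i(t')}\bigl(w_i(t,\sigma)-\psi(\sigma)\bigr)\le u(t).$$

Finally, the objective equals $\sum_tF_i(t)V_i(t,t)$. The assignment $\gamma_i(t,t)=F_i(t)$ is feasible, and its objective is the expected value of bidder $i$ under $A$. ∎

### 5.2 Loss of Nested Switching Networks

Every network generated by the market assignment is *nested*, meaning that $r_i^0\subseteq r_i^1$ for all $i$. The next proposition is the core of the paper.

Its proof gives open bidders extra weight, so that opening a closed winner raises the weighted optimum by a definite amount. Along a chain of critical nodes these amounts telescope, which makes the length of the chain irrelevant.

**Proposition 3.** *A nested switching network whose critical forests all have Strahler number at most $h$ has loss at most $8h+2$.*

*Proof.* Give closed bidders weight $1$ and open bidders weight $4h+1$. For each state $b$, fix an allocation $(S_i(b))$ to $Q(b)$ that maximizes the weighted sum of scores. Let $g(b)$ be this maximum, and let $g_0(b)$ be the part contributed by closed bidders. Then
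$$f(Q(b))\le g(b)\le g_0(b)+(4h+1)f(Q^1(b)).\tag{3}$$

Fix $b$. For $i\in Q^1(b)$, let $b^i$ be the state obtained by closing $i$, and put
$$m_i=4h\,\ell_i(S_i(b^i)).$$
We will prove that
$$\sum_{i\in Q^1(b)}m_i\le2h\,g(b).\tag{4}$$
Subtrees $D_i$ below refer to state $b$. Let $\omega(T)$ be the contribution of the bidders in $T$ to $g(b)$. For $i\in Q^1(b)$, define
$$E_i=\{i\}\cup\bigl(Q(b)\setminus Q(b^i)\bigr)\subseteq D_i.$$

**Step 1: one bidder.** Suppose a state $b'$ agrees with $b$ on $Q(b^i)$. By nestedness, $Q(b^i)\subseteq Q(b')$. So the allocation chosen at $b^i$ is available at $b'$, and the only weight in it that changes is that of $i$. Hence
$$g(b')\ge g(b^i)+m_i.\tag{5}$$
Conversely, the allocation chosen at $b$, with the bidders of $E_i$ removed, is available at $b^i$ with unchanged weights. Together with (5) for $b'=b$, this gives
$$m_i\le g(b)-g(b^i)\le\omega(E_i).\tag{6}$$

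**Step 2: a subtree is lost entirely or not at all.** Let $j\in D_i\setminus\{i\}$. If $j\in E_i$, then $D_j\subseteq E_i$, because closing $i$ only removes edges.

If $j\notin E_i$, then $D_j\cap E_i=\emptyset$. Indeed, a simple path from $s$ to a member of $D_j$ visits $i$ before $j$. Its part from $j$ onward therefore survives the closing of $i$, and $j$ is still qualified.

**Step 3: one path.** Let $\mathcal P$ be a downward path in the critical forest with top vertex $a$. Call an open $i\in\mathcal P$ *blocking* if it has a successor on $\mathcal P$ and that successor lies in $E_i$.

By Step 2, the sets $E_i$ of the open non-blocking vertices of $\mathcal P$ are pairwise disjoint subsets of $D_a$. By (6), their values $m_i$ sum to at most $\omega(D_a)$.

Let $i_1,\dots,i_k$ be the blocking vertices, if any, from top to bottom. Step 2 gives $i_{j+1}\notin Q(b^{i_j})$. Thus (5) applies to $i=i_j$ with $b'=b^{i_{j+1}}$ for $j<k$, and with $b'=b$ for $j=k$. Adding these inequalities and using (6),
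$$\sum_{j=1}^km_{i_j}\le g(b)-g(b^{i_1})\le\omega(D_a).$$
So the open vertices of $\mathcal P$ contribute at most $2\omega(D_a)$ to the left side of (4).

**Step 4: the whole forest.** The vertices deleted in one pruning form downward paths whose tops are pairwise incomparable. The subtrees of these tops in the original forest are disjoint. By Step 3, each pruning contributes at most $2g(b)$. There are at most $h$ prunings, which proves (4).

**Step 5: averaging.** Whether $i$ is qualified does not depend on $b_i$. So $b\mapsto b^i$ is a bijection from the states where $i$ is qualified and open to those where she is qualified and closed. The left side of (4) therefore has expectation $4h\,\mathbb Eg_0$, and $\mathbb Eg_0\le\frac12\mathbb Eg$. By (3),
$$\mathbb Ef(Q)\le\mathbb Eg\le2(4h+1)\,\mathbb Ef(Q^1).\qquad∎$$

For the next two propositions, we reveal the bits in *exploration order*. At each step, take the least unrevealed bidder who is a neighbor of the seller or of a revealed qualified bidder. If there is none, take the least unrevealed bidder. The next bidder, and whether she is qualified, are determined by the bits already seen. Her own bit is a fresh fair coin.

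**Proposition 4.** *If $|M|=1$, every switching network has loss at most $2$.*

*Proof.* Here $f(T)=\max_{i\in T}\ell_i(M)$. For any $z>0$, the first explored qualified bidder with score at least $z$, if there is one, is open with probability $1/2$. Thus $\Pr[f(Q^1)\ge z]\ge\frac12\Pr[f(Q)\ge z]$. Integrate over $z$. ∎

### 5.3 Proxy Market Mechanism

> **Proxy Market Mechanism (PMM)**
>
> 1. Let $A$ maximize welfare among the qualified bidders.
> 2. Compute the market assignment for $A$.
> 3. Run PDAF with $\kappa=8h+2$, or with $\kappa=2$ if $|M|=1$.

Theorem 1 and Propositions 2–4 give our main result.

**Theorem 2.** *For independent, finitely supported types with arbitrary monotone valuations and arbitrary neighbor sets, PMM is BIC, IR and WBB, and*
$$\mathrm{SW}\ge\frac{\mathrm{OPT}}{16h+4}.$$
*With the least valid $h$, this is at least $\mathrm{OPT}/(16\log_2n+20)$. For a single item, $\mathrm{SW}\ge\mathrm{OPT}/4$.*

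Table 1 places PMM among earlier mechanisms, with their properties as stated by their authors.

| Mechanism | Scene | Incentives | Prior | WBB | Welfare guarantee |
|---|---|---|---|---|---|
| Network VCG [2] | Single-item | IC | No | No | Optimum |
| IDM [2] | Single-item | IC | No | Yes | Optimum among $r_s$ |
| MetaMSN [3] | Combinatorial | IC | No | Yes | Optimum among $r_s$, given an efficient non-sensitive auction |
| DRM [1] | Combinatorial | IC | No | Yes | None stated |
| **PMM** | Combinatorial | BIC | Yes | Yes | $\mathrm{OPT}/(16h+4)$ |

*Table 1: Welfare guarantees of diffusion mechanisms.*

## 6 Neighbor Resampling Mechanism

A second instance of the framework handles revenue. A *public-network auction* is an interim IR mechanism with non-negative payments in which no bidder gains in expectation by misreporting her valuation alone. Any classical truthful auction with these participation and payment properties, run on the qualified bidders, is an example.

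The proxies used here need not be nested, so we need another loss bound.

**Proposition 5.** *Every switching network has loss at most $1600\log_2^2(2n)$.*

*Proof.* Let $\mathcal I$ be a downward closed family of sets of bidders containing $\emptyset$. Let $\operatorname{rk}(T)$ be the largest size of a member of $\mathcal I$ inside $T$. Put $\delta=1/(200\log_2(2n))$, so that $\delta\log_2(en/\delta)\le1/12$. We first prove
$$\mathbb E\operatorname{rk}(Q^1)\ge\frac\delta8\,\mathbb E\operatorname{rk}(Q).\tag{7}$$

Let $i_1,\dots,i_n$ be the exploration order, and let $\beta_k=b_{i_k}$. Stop just before the first qualified bidder $i$ with $\{i\}\in\mathcal I$. If there is none, both ranks are zero. Otherwise, condition on the bits seen so far and let $k$ range over the remaining steps. We may thus assume that $\operatorname{rk}(Q)\ge1$ always holds.

Choose a largest member of $\mathcal I$ inside $Q$. Keep each of its elements independently with probability $\delta$, and call the result $Y$. Then $\mu:=\mathbb E|Y|=\delta\,\mathbb E\operatorname{rk}(Q)\ge\delta$. Write $Y_k=Y\cap\{i_k,\dots,i_n\}$, and define
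$$\alpha_k=\Pr[i_k\in Y\mid\beta_{<k},Y_{k+1}],\qquad q_k=\Pr[\beta_k=1\mid\beta_{<k},Y_{k+1}].$$
The retention coin of step $k$ is independent of the conditioning, so $\alpha_k\le\delta$.

The set $Y_{k+1}$ is a function of $Y$ and $\beta_{<k}$. The chain rule for mutual information, followed by subadditivity and concavity of entropy, gives
$$\sum_kI(\beta_k;Y_{k+1}\mid\beta_{<k})\le I(\beta;Y)\le H(Y)\le\mu\log_2\frac{en}{\mu}\le\frac{\mu}{12\delta}.$$
The $k$th term equals $\mathbb E[1-H_2(q_k)]$, where $H_2$ is the binary entropy. Since $1-H_2(1/4)>1/6$,
$$\sum_k\Pr[q_k<1/4]\le\frac{\mu}{2\delta}.$$

Now construct a second set backwards, starting from $Y'_{n+1}=\emptyset$. Obtain $Y'_k$ from $Y'_{k+1}$ by adding $i_k$ with probability $\alpha_k(\beta_{<k},Y'_{k+1})$, using a fresh coin.

If $(\beta_{\le k},Y'_{k+1})$ has the law of $(\beta_{\le k},Y_{k+1})$, then $(\beta_{<k},Y'_k)$ has the law of $(\beta_{<k},Y_k)$ by the definition of $\alpha_k$. So these laws agree at every step, and the final set $Y'$ belongs to $\mathcal I$. It also lies in $Q$, since $\alpha_k=0$ when $i_k$ is unqualified. Therefore
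$$\mathbb E\operatorname{rk}(Q^1)\ge\mathbb E|Y'\cap Q^1|=\sum_k\mathbb E[\alpha_kq_k]\ge\frac14\Bigl(\mu-\delta\sum_k\Pr[q_k<1/4]\Bigr)\ge\frac\mu8.$$
This proves (7).

For $z>0$, let $\mathcal I_z$ consist of the sets of bidders who can receive disjoint bundles of score at least $z$ each. Its rank satisfies $\operatorname{rk}_z(T)\le\min(n,\lfloor f(T)/z\rfloor)$. Hence
$$f(T)\le\int_0^\infty\operatorname{rk}_z(T)\,dz\le(1+\ln n)f(T).$$
Integrating (7) over $z$ and using $1+\ln n\le\log_2(2n)$ completes the proof. ∎

**Theorem 3.** *Suppose that types are independent and finitely supported, and that each $v_i$ is independent of $r_i$. For every public-network auction, there is a BIC, IR and WBB diffusion auction whose expected welfare and revenue are those of the original divided by $3200\log_2^2(2n)$.*

*Proof.* Let $A$ be the allocation rule of the given auction. Assign to type $(v,r)$ the proxy $(v,\tilde r)$, where $\tilde r$ is a fresh draw of her neighbor set. By independence, both marginals of this assignment are $F_i$. Let $P_i(v,r)$ be the proxy's expected payment in the given auction.

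Offers and charges do not depend on $r$. Averaging the incentive and participation constraints of the given auction over $\tilde r$ shows that the assignment is truthful. The total expected value of the offers is the original welfare, and the total expected charge is the original revenue. Apply Proposition 5 and Theorem 1. ∎

## 7 A Matching Lower Bound

We build instances in which much of the welfare belongs to bidders who happen to have no neighbors. Selling to them forces the seller either to serve or to compensate their types who do have neighbors. The instances make both options too expensive.

### 7.1 The Network

The network is a rooted tree whose root is the seller's only neighbor. Each bidder has a weight and is either a *terminal* or a *gate*. A terminal has no children. A gate is independently *open* with probability $2/3$, and then her neighbors are her children. Otherwise she is *closed* and has no neighbors. Some pairs of bidders *conflict*.

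Let $c_j=\frac12+2^{-j-1}$ and $B_j=4\cdot10^6\cdot64^j$. We define trees $G_k$ recursively. In $G_k$, let $H_k$ be the maximum weight of a conflict-free set of qualified bidders that contains no closed gate.

> **The Trees $G_k$**
>
> $G_0$ is one terminal of weight $1$. To form $G_{k+1}$:
>
> 1. Take a root gate of weight $1/2$.
> 2. For $j=0,\dots,k$, attach to the root a *group* of $B_j$ copies of $G_{k-j}$, with weights multiplied by $c_j/B_j$.
> 3. Keep the conflicts inside each copy. Let the root conflict with everyone, and let any two bidders in different groups conflict.
> 4. Multiply all weights by the factor $\nu$ that makes $\mathbb EH_{k+1}=1$.

The groups with $j\ge1$ are fallbacks. They are rarely the best group, but they ensure that an open root always weighs less than the best group below it.

The tree $G_k$ has $k+1$ levels. Its size satisfies $n_0=1$ and $n_{k+1}=1+\sum_jB_jn_{k-j}$, so $n_k\le10^{7k}$ by induction.

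**Proposition 6.** *In $G_k$ one can choose, as a function of the states of the qualified gates, a conflict-free set of qualified closed gates whose weight $L_k$ satisfies $\mathbb EL_k\ge k/5$.*

*Proof.* Write $\mu_k=\mathbb EL_k$ and $\|X\|=(\mathbb EX^2)^{1/2}$. We construct the sets by induction, maintaining
$$\|H_k\|\le2,\qquad\|L_k-\mu_kH_k\|\le2,\qquad \tfrac15\le\mu_k-\mu_{k-1}\le\tfrac13\quad(k\ge1).$$
For $k=0$, we have $H_0=1$ and $L_0=0$.

Consider $G_{k+1}$. Let $X_j$ and $Y_j$ be the averages of the unscaled variables $H_{k-j}$ and $L_{k-j}$ over the copies in group $j$, each evaluated as if its root were qualified. Put
$$e_j=|X_j-1|,\qquad Z_j=Y_j-\mu_{k-j}X_j,\qquad\varepsilon=10^{-3}.$$
Both $X_j-1$ and $Z_j$ are averages of $B_j$ independent centered variables of variance at most $4$. So $\|e_j\|,\|Z_j\|\le\varepsilon8^{-j}$.

Let $J$ be the least index maximizing $c_jX_j$, and let $X^*=c_JX_J$. Since $X_0\le X^*\le1+\max_je_j$, we have $\mathbb EX^*\ge1$ and $\|X^*-1\|\le2\varepsilon$. Group $k$ consists of terminals, so $X^*\ge c_k>1/2$.

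If the root is closed, choose it. Otherwise, choose the union of the sets chosen in the copies of group $J$. With $\xi$ the indicator that the root is open,
$$H_{k+1}=\nu\xi X^*,\qquad L_{k+1}=\nu\Bigl(\xi c_JY_J+\frac{1-\xi}2\Bigr),\qquad\nu=\frac3{2\,\mathbb EX^*}\in[1.49,1.5].$$

Let $R=c_JY_J-\mu_kX^*$. Then
$$|R|=|c_JZ_J-(\mu_k-\mu_{k-J})X^*|\le\sum_j|Z_j|+JX^*.$$
If $J=j\ge1$, then $c_jX_j\ge c_{j-1}X_{j-1}$. This forces $e_j+e_{j-1}\ge c_{j-1}-c_j=2^{-j-1}$, and so
$$X^*\le1+e_j\le3\cdot2^j(e_j+e_{j-1}).$$
It follows that
$$\|JX^*\|\le\sum_{j\ge1}3j\,2^j\cdot9\varepsilon8^{-j}=12\varepsilon,\qquad\text{and hence}\qquad\|R\|\le14\varepsilon.$$

The state of the root is independent of the copies. Therefore
$$d:=\mu_{k+1}-\mu_k=\nu\Bigl(\frac16+\frac23\mathbb ER\Bigr)\in\Bigl[\frac15,\frac13\Bigr].$$
Also $\|H_{k+1}\|\le1.5(1+2\varepsilon)\le2$. Finally,
$$L_{k+1}-\mu_{k+1}H_{k+1}=\nu\xi R+\nu\frac{1-\xi}2-dH_{k+1}$$
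has norm at most $0.021+0.75+2/3<2$. This completes the induction. ∎

### 7.2 The Auction

Create one private item for each bidder of $G_k$ and one item for each conflicting pair. Each bidder is single-minded. She wants her private item together with all items of her conflicts, and she is *served* if she receives them. A set of qualified bidders can be served exactly when it is conflict-free.

Let $w_i$ be the weight of bidder $i$, and fix an integer $K\ge\sum_iw_i$. A terminal has value $w_i$. A gate has value $z_iw_i$, where $z_i$ is uniform on $\{1/K,2/K,\dots,1\}$ and independent of everything else.

**Theorem 4.** *For every $k\ge1$, this instance has at most $10^{7k}$ single-minded bidders on a tree, Strahler number at most $k+1$, and valuations independent of neighbor sets. It has $\mathrm{OPT}\ge k/10$, and some public-network auction earns at least $k/20$. Yet every BIC and interim IR mechanism, with payments of either sign, satisfies*
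$$\mathrm{SW}+\mathrm{Rev}\le4.$$

*Proof.* Serving the set of Proposition 6 gives expected welfare at least $k/10$. Offering each member of that set her bundle at price $w_i/2$ is a public-network auction. Each offer is accepted with probability at least $1/2$, so this auction earns at least $k/20$.

Now fix a BIC and interim IR mechanism and a gate $i$, and measure money in units of $w_i$. Let $a^1(z)$ and $U^1(z)$ be her probability of being served and her expected utility when she is open with value $z$. Define $a^0(z)$ and $U^0(z)$ likewise when she is closed. Let $\bar a^0,\bar a^1$ be the averages over $z$.

For $b\in\{0,1\}$, the incentive constraints between adjacent values give
$$\frac{a^b(z-1/K)}K\le U^b(z)-U^b(z-1/K)\le\frac{a^b(z)}K.$$
Summing these and using interim IR gives $U^0(1)\ge\bar a^0-1/K$ and $U^1(z)\ge U^1(1)-\bar a^1$. An open gate can pretend to be closed, so $U^1(1)\ge U^0(1)$. Hence
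$$U^1(z)\ge\bar a^0-\bar a^1-1/K\quad\text{for all }z.$$

Her expected value plus her expected payment equals twice her expected value minus her expected utility. Since $U^0\ge0$, this is at most
$$2\Bigl(\frac13\bar a^0+\frac23\bar a^1\Bigr)-\frac23\Bigl(\bar a^0-\bar a^1-\frac1K\Bigr)=2\bar a^1+\frac2{3K}.$$
Here $2\bar a^1=3\Pr[i\text{ is open and served}]$. For a terminal, interim IR bounds the same quantity by $2\Pr[i\text{ is served}]$.

The served terminals and open gates are qualified and conflict-free, so their total weight is at most $H_k$. Multiplying by $w_i$ and summing over all bidders,
$$\mathrm{SW}+\mathrm{Rev}\le3\,\mathbb EH_k+\frac1K\sum_iw_i\le4.\qquad∎$$

If the seller avoids a deficit, even just in expectation, then $\mathrm{SW}\le4$. Interim IR gives $\mathrm{Rev}\le\mathrm{SW}$, so $\mathrm{Rev}\le2$ in every case. Both objectives therefore lose a factor of at least $k/40$.

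Taking $k=h-1$ shows that Theorem 2 has the optimal order in $h$. Taking $k=\lfloor(\log_{10}n)/7\rfloor$ and adding isolated bidders shows that it has the optimal order in $n$. The lower bound also applies to dominant-strategy mechanisms, since they are BIC.

## 8 Conclusion

With independent types and known finite priors, the optimal worst-case welfare ratio of BIC, IR and WBB combinatorial diffusion auctions is $\Theta(\log n)$. In terms of the Strahler number of the critical forest, it is $\Theta(h)$. Long invitation chains alone cost only a constant factor, and so does a single item on any network. The logarithm arises when bundles meet repeated branching.

For revenue, with valuations independent of neighbor sets, the loss lies between $\Omega(\log n)$ and $O(\log^2n)$, and we have not closed this gap. Our mechanisms may leave items unsold, and the linear program that defines them may have exponential size. Efficient implementation and correlation across bidders remain open.

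## References

[1] X. Li, M. Li, Y. Cao, D. Zhao. Combinatorial diffusion auction design. arXiv:2410.22765, 2024.

[2] B. Li, D. Hao, D. Zhao, T. Zhou. Mechanism design in social networks. AAAI, 2017.

[3] Y. Fang, M. Zhang, J. Liu, B. Khoussainov. Meta-mechanisms for combinatorial auctions over social networks. arXiv:2408.04555, 2024.

[4] Y. Guo, D. Hao, B. Li, M. Xiao, B. Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.

[5] S. Takanashi, T. Kawasaki, T. Todo, M. Yokoo. Efficiency in truthful auctions via a social network. arXiv:1904.12422, 2019.

[6] W. Zhang, D. Zhao, H. Chen. Redistribution mechanism on networks. arXiv:1910.09335, 2019.

[7] X. Zhang, Z. Li, Y. Cao, Y. Huang, H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

[8] Y. Zhang, S. Zheng, D. Zhao. Optimal diffusion auctions. arXiv:2302.02580, 2023.

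[9] Y. Huang, D. Hao, Z. Fan, Y. Guo, B. Li. Approximate revenue maximization for diffusion auctions. arXiv:2507.14470, 2025.

[10] J. Hartline, R. Kleinberg, A. Malekian. Bayesian incentive compatibility via matchings. SODA, 2011.

[11] X. Bei, Z. Huang. Bayesian incentive compatibility via fractional assignments. SODA, 2011.

[12] K. Border. Implementation of reduced form auctions: a geometric approach. Econometrica, 1991.

[13] Y. Cai, C. Daskalakis, S. M. Weinberg. Optimal multi-dimensional mechanism design: reducing revenue to welfare maximization. FOCS, 2012.

[14] C. Daskalakis, S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. EC, 2012.

[15] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

[16] J. Li, Y. Liu, Y. Zhang. Adaptivity gaps for stochastic probing with subadditive functions. FOCS, 2025.

[17] A. Rubinstein, S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

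[18] A. Strahler. Quantitative analysis of watershed geomorphology. Transactions of the American Geophysical Union, 1957.

[19] D. Sleator, R. Tarjan. A data structure for dynamic trees. Journal of Computer and System Sciences, 1983.
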